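# PRIOR DISTRIBUTIONS YIELDING VALID MONTE CARLO CONFIDENCE BOUNDS FOR ALL COHERENT SYSTEMS OF SUFFICIENTLY RELIABLE SUBSYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lower bound on the reliability of a complex system is often computed by drawing subsystem reliabilities from their posterior distributions and taking a percentile of the resulting system reliabilities. Mann (1970) asked how the priors should be chosen if this percentile is to be a classical confidence bound.

An answer is given for independent, separately tested subsystems. For pass-fail data, let the $j$th subsystem have a Beta$(1,b_j)$ prior and true reliability at least $6/b_j$. Then the Monte Carlo bound has at least its nominal coverage for every coherent system, all sample sizes, and every confidence level of 50 percent or more. The prior depends on neither the system nor the number of its subsystems. The constant 6 cannot be replaced by a number below 1, since the coverage can then be arbitrarily close to zero.

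Subsystems with exponential failure times, tested to a fixed number of failures, may be included if their reliabilities are at least 0.8 and the usual fiducial draw is given an explicit correction. Without correction, the fiducial bound can also have coverage arbitrarily close to zero.

## BACKGROUND AND APPROACH

### Review of Pertinent Literature

When a system is too costly to test as a whole, its reliability must be assessed from tests of its parts. Optimum bounds are known for special structures, such as the exponential series system of Lentner and Buehler [9]. Buehler's construction [2] gives a valid bound for any structure, but requires a global optimization over all the subsystem reliabilities. Li [11] has recently given a certified algorithm for this optimization, implemented for one and two components. Likelihood methods, beginning with Madansky [13], are ordinarily calibrated by large-sample theory.

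The Monte Carlo method (see Levy and Moore [10] and Mastran [15]) requires only that the reliability equation of the system can be evaluated. Mann [14] observed that it always involves a prior distribution for each subsystem, and sought priors that would give classical bounds for a logically complex system. Her calculations concerned exponential series systems. There she found the fiducial prior conservative, and she reported Fertig's proof that no prior independent of the data reproduces the optimum bound. She left open the behavior of the method for other structures, and suggested that the simulated values might have to be modified.

The finite-sample results known to us for procedures of this kind rely on the shape of the function being estimated. Pavlov [17] justified fiducial limits for functions of several parameters under convexity conditions. Vlassis and Thomas [21] proved Gaffke's conjecture on a Dirichlet bound for a mean, and Taraldsen [19] proved the validity of the Behrens–Fisher interval for a linear combination of normal means. Fay, Proschan, and Brittain [6] gave numerical evidence for a related procedure with two binomial samples. The reliability of a general coherent system is neither linear nor convex, and these results do not cover it.

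### The Monte Carlo Bound for a Complex System

Let $R=(R_1,\dots,R_k)$ be the reliabilities of $k$ independent subsystems, and let $h(R)$ be the system reliability. We assume only that $h$ is *affine and nondecreasing in each argument* on $[0,1]^k$. This holds for every coherent system, including all networks and monotone fault trees. Each subsystem has its own test, the tests are independent, and each is of one of two kinds.

*Attribute test.* There are $f_j$ failures in $n_j\ge1$ trials. We use the prior density $b_j(1-R_j)^{b_j-1}$, so the simulated reliability is

$$R_j^*\sim \text{Beta}(n_j-f_j+1,\ f_j+b_j).\tag{1}$$

*Life test.* Failure time is exponential with rate $\lambda_j>0$, and $R_j=\exp(-\lambda_jt_m)$ for a mission of length $t_m$. The test stops at the $r_j$th failure, $r_j\geq1$, with total time on test $W_j$. Write $\Gamma_\nu$ for a gamma variable of shape $\nu$ and unit scale, so that $\lambda_jW_j$ is distributed as $\Gamma_{r_j}$. We simulate

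$$R_j^*=\exp\{-(1+1/r_j)^2\,t_m\,\Gamma_{r_j+2}/W_j\}.\tag{2}$$

This is the posterior draw under the improper prior $\lambda_j\,d\lambda_j$, evaluated at a lengthened mission time. The usual fiducial draw is $\exp\{-t_m\Gamma_{r_j}/W_j\}$.

The draws are independent given the data. Let $P^*$ denote probability given the data. The Monte Carlo lower bound at nominal level $1-\alpha$ is

$$L_\alpha=\inf\{u: P^*[h(R^*)\le u]\ge\alpha\}.$$

## RESULTS OF INVESTIGATION

### A Guarantee for All Coherent Systems

**THEOREM 1.** *Suppose that $b_jR_j\ge6$ for each subsystem with an attribute test, and that $R_j\ge0.8$ for each subsystem with a life test. Then, for every $k$, every $h$ as above, and all sample sizes, the draws (1) and (2) give*

$$P[L_\alpha\le h(R)]\ge1-\alpha\qquad\text{for all }0<\alpha\le\tfrac12 .$$

For example, the single prior Beta$(1,7)$ serves for all coherent systems whose subsystems have reliability at least $6/7$, and Beta$(1,12)$ serves when these reliabilities are at least $1/2$.

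It is convenient to work with failure probabilities. Put $q_j=1-R_j$, $Q_j^*=1-R_j^*$, and $F(q)=1-h(R)$. Then $F$ is also affine and nondecreasing in each argument. The bound covers $h(R)$ if and only if $\pi\ge\alpha$, where

$$\pi=P^*[F(Q^*)\ge F(q)].\tag{3}$$

### Study of the Customary Prior Densities

Say that a rule for drawing $R_j^*$ *breaks down*, at a given subsystem reliability and sample size, if for every $\alpha\in(0,1)$ its coverage for a parallel system of $k$ such subsystems tends to zero as $k\to\infty$. In the next theorem $R\in(0,1)$ is the common subsystem reliability.

**THEOREM 2.**

*(a) For attribute tests, the Beta$(a,b)$ prior breaks down at all sufficiently large $n$ if $(b-1)R<a(1-R)$. This includes the Beta$(1,b)$ prior when $bR<1$. It includes the uniform prior of Springer and Thompson [18] and Jeffreys' prior at every $R$.*

*(b) For attribute tests with any fixed $n$, every proper prior giving positive probability to $(0,1)$ breaks down at all sufficiently small $R$.*

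*(c) For life tests, the fiducial rule breaks down at every $R$ and every $r$.*

PROOF: For a parallel system $F(q)=\prod q_j$. Suppose that $E\log Q_1^*<\log q_1$, where the expectation is over both data and draw. The law of large numbers gives $E\pi\to0$, and hence $P[\pi\ge\alpha]\to0$. It therefore suffices to verify this inequality.

In (a), let $\Psi$ be the digamma function. Expansion about $f=nq$ gives

$$E\log Q^*=E\Psi(f+b)-\Psi(n+a+b)=\log q+\frac{(b-1)R-aq}{nq}+o(1/n).$$

In (b), each of the $n+1$ possible posteriors gives $\log Q^*$ a strictly negative mean, while $\log q\to0$ as $R\to0$.

In (c), the logarithm of the simulated failure rate has mean $\log\lambda$, and $u\mapsto\log(1-\exp(-e^u))$ is strictly concave. Jensen's inequality applies. ∎

Thus a proper prior can work only under some lower limit on the subsystem reliabilities. Within the family Beta$(1,b)$, the condition in Theorem 1 is best possible up to a factor of 6.

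The proof of Theorem 1 has two general ingredients. A median inequality handles the system at the 50 percent level, and an isoperimetric inequality passes to higher levels without any loss depending on $k$. The rest consists of estimates for a single subsystem.

Throughout, $Z$ is a standard normal variable or vector, $\Phi$ is the normal distribution function, and $X\succeq Y$ means that $X$ is stochastically at least as large as $Y$. Vectors are ordered coordinatewise. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

### A Median Inequality for Coherent Systems

The first lemma uses Eldan's stochastic localization [4], constrained to preserve one integral as in Eldan, Koehler, and Zeitouni [5]. The additional fact needed here is that the resulting lines have nonnegative directions.

**LEMMA 1.** *Let $A\subset\mathbb R^k$ be closed and decreasing, with $P[Z\in A]>\frac12$. There are random vectors $a\in A$ and $v\ge0$, with $|v|\le1$, such that $a+\xi v$ is distributed as $Z$. Here $\xi$ is a standard normal variable independent of $(a,v)$.*

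PROOF: We may assume $A\neq\mathbb R^k$. Let $\gamma_{a,C}$ be the normal law with mean $a$ and covariance $C$, and put $u(a,C)=\gamma_{a,C}(A)$. For positive definite $C$, the function $u$ is smooth and $\nabla_au\le0$.

This gradient never vanishes. Indeed, if $\partial u/\partial a_j=0$, then almost every line in direction $j$ lies within $A$ or misses it. If this held for every $j$, the probability of $A$ would be 0 or 1.

Let $w$ be the unit vector whose entries are proportional to the absolute values of the entries of $C\nabla_au$, and put $\Pi=I-ww^T$. With $B_t$ a Brownian motion, solve

$$da_t=C_t\Pi_t\,dB_t,\qquad d(C_t^{-1})=\Pi_t\,dt,\qquad a_0=0,\quad C_0=I .$$

The coefficients are locally Lipschitz, and the eigenvalues of $C_t$ lie in $[(1+t)^{-1},1]$. The solution therefore exists for all time. We have

$$C_t^{-1}=(1+t)I-S_t,\qquad S_t=\int_0^tw_sw_s^T\,ds .$$

The matrix $S_t$ is positive semidefinite, with nonnegative entries and trace $t$. The Neumann series shows that $C_t$ has nonnegative entries. Hence $C_t\nabla_au\le0$, and so $\Pi_tC_t\nabla_au=0$.

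Since $dC_t=-C_t\Pi_tC_t\,dt=-d\langle a\rangle_t$, Itô's formula and the heat equation give, for bounded measurable $g$,

$$d\int g\,d\gamma_{a_t,C_t}=\Big(\nabla_a\int g\,d\gamma_{a_t,C_t}\Big)^TC_t\Pi_t\,dB_t .$$

Each such integral is thus a bounded martingale, and $\gamma_{a_t,C_t}(A)$ is constant.

The matrices $C_t$ decrease to a limit. The second largest eigenvalue of $S_t$ is at most $t/2$, so that of $C_t$ is at most $(1+t/2)^{-1}$. The limit is consequently $vv^T$, with $v\ge0$ and $|v|\le1$. The martingale $a_t$ satisfies $E|a_t|^2\le k$ and converges to some $a$.

Passing to the limit with continuous $g$ shows that $a+\xi v$ is standard normal. Because $A$ is closed, $\gamma_{a,vv^T}(A)>\frac12$ almost surely. Hence $a+sv\in A$ for some $s>0$, and so $a\in A$. ∎

Call $\psi:\mathbb R\to[0,1]$ *admissible* if it is continuous, nondecreasing, log-concave, and not identically zero. Define

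$$\psi^\sharp(z)=\sup_{s\ge0}\ \psi(z+s)\,e^{-s^2/2}.$$

For admissible $\psi$ this function is continuous and nondecreasing, with values in $(0,1]$. The same notation will be used for other nonnegative functions.

The next inequality resembles Kwapień's comparison [8] of the median and mean of a convex function of a Gaussian vector, but it requires no convexity of $F$.

**LEMMA 2.** *If $F$ is affine and nondecreasing in each argument, and $\psi_1,\dots,\psi_k$ are admissible, then*

$$P\big[F(\psi_1^\sharp(Z_1),\dots,\psi_k^\sharp(Z_k))\ge F(E\psi_1(Z_1),\dots,E\psi_k(Z_k))\big]\ge\tfrac12 .$$

PROOF: Let $\psi$ and $\psi^\sharp$ act on vectors coordinatewise. We first show that, for fixed $a$ and fixed $v\ge0$ with $|v|\le1$,

$$EF(\psi(a+\xi v))\le F(\psi^\sharp(a)).\tag{4}$$

Let $\sigma_j$ maximize $\log\psi_j(a_j+s)-s^2/2$ over real $s$. Then $\sigma_j\ge0$, and $\sigma_j$ is a supergradient of $\log\psi_j$ at $a_j+\sigma_j$. Therefore

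$$\psi_j(a_j+s)\le\min\{1,\ \psi_j^\sharp(a_j)\exp(\sigma_js-\sigma_j^2/2)\}\quad\text{for all }s.\tag{5}$$

Write $F_i=q_i\,\partial_iF\ge0$. For $i\ne j$ we have

$$q_j\,\partial_j\partial_iF=\partial_iF-\partial_iF|_{q_j=0}\le\partial_iF.$$

Thus $q_iq_j\,\partial_i\partial_jF\le\min(F_i,F_j)$.

Let $\kappa(u)=-\varepsilon\log(1+e^{-u/\varepsilon})$. This function is negative and concave, has $0<\kappa'<1$, and tends to $\min(u,0)$ as $\varepsilon\downarrow0$. Put $H(u)=F(e^{\kappa(u_1)},\dots,e^{\kappa(u_k)})$. Its partial derivatives satisfy

$$H_i=F_i\,\kappa'(u_i)\ge0,\qquad H_{ij}\le\sqrt{H_iH_j}\quad\text{for all }i,j,$$

where the case $i=j$ uses $\kappa'^2+\kappa''\le\kappa'$.

Now set $U_j(t)=\log\psi_j^\sharp(a_j)+\sqrt t\,\xi\sigma_jv_j-t\sigma_j^2/2$. Gaussian integration by parts gives

$$2\frac d{dt}EH(U(t))=E\Big[\sum_{i,j}\sigma_iv_i\sigma_jv_jH_{ij}-\sum_i\sigma_i^2H_i\Big]\le E\Big[\Big(\sum_iv_i\sigma_i\sqrt{H_i}\Big)^2-\sum_i\sigma_i^2H_i\Big]\le0 .$$

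The first inequality uses $v\ge0$, and the second uses $|v|\le1$. Compare $t=1$ with $t=0$, let $\varepsilon\downarrow0$, and apply (5). This proves (4).

If the lemma were false, there would be a number $c<F(E\psi(Z))$ such that $A=\{z:F(\psi^\sharp(z))\le c\}$ has normal probability greater than $\frac12$. By independence, Lemma 1, and (4),

$$F(E\psi(Z))=EF(\psi(Z))=EF(\psi(a+\xi v))\le EF(\psi^\sharp(a))\le c,$$

a contradiction. ∎

Say that a random variable $Q\in[0,1]$ *supports* the number $q$ if there are an admissible $\psi$ and a nondecreasing affine map $\omega:[0,1]\to[0,1]$ such that

$$Q\succeq\omega(\psi^\sharp(Z)),\qquad \omega(E\psi(Z))\ge q .$$

Composition with such maps preserves the assumptions on $F$. Hence, if $Q_1,\dots,Q_k$ are independent and each $Q_j$ supports $q_j$, then

$$P[F(Q)\ge F(q)]\ge\tfrac12 .\tag{6}$$

### An Isoperimetric Inequality for the Test Data

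Let $\mu$ be the joint law of independent variables $Y_j$ with densities proportional to $e^{-V_j}$. Up to an affine term, each $V_j$ is to be one of

$$y\log y+(N_j-y)\log(N_j-y)\ \text{ on }(0,N_j),\qquad -r_j\log(-y)\ \text{ on }(-\infty,0).$$

On the product $\mathcal Y$ of these intervals define

$$D(y,m)=\sum_jD_j(y_j,m_j),\qquad D_j(y,m)=V_j(y)-V_j(m)-V_j'(m)(y-m).$$

**LEMMA 3.** *Let $A\subset\mathcal Y$ be relatively closed and increasing, with $\mu(A)>\frac12$. For $z\ge0$, let $A_z$ be the set of $y$ for which some $m\in A$ satisfies $m\ge y$ and $2D(y,m)\le z^2$. Then $\mu(A_z)\ge\Phi(z)$.*

The proof uses the bisection method of Lovász and Simonovits [12], with cuts chosen to respect the ordering. See Milman and Sodin [16] for a related use of localization in isoperimetry.

PROOF: Suppose the conclusion fails. Choose a compact set $S$ disjoint from $A_z$, and a compact box $\Omega\subset\mathcal Y$, such that $\mu(S\mid\Omega)>\Phi(-z)$ and $\mu(A\mid\Omega)>\frac12$.

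*Step 1: reduction to a segment.* Let $\Omega'\subset\Omega$ be a convex body that is a sublattice, that is, closed under coordinatewise maxima and minima. The density of $\mu(\cdot\mid\Omega')$ is multivariate totally positive of order two. Increasing functions are therefore nonnegatively correlated under this law [7].

Take $i\ne j$ and a point $(c_i,c_j)$ interior to the projection of $\Omega'$ on these two coordinates. For $0\le\tau\le1$, consider the half-space

$$(1-\tau)(y_i-c_i)\ge\tau(y_j-c_j).$$

Both it and the opposite closed half-space are sublattices. Its indicator has nonnegative covariance with that of $A$ at $\tau=0$, and nonpositive covariance at $\tau=1$. For some $\tau$, therefore, $A$ has the same conditional probability in the two pieces of $\Omega'$. Retain the piece in which $S$ has the larger conditional probability.

Starting from $\Omega$, run through all pairs $i\neq j$ and all rational points $(c_i,c_j)$. Make this cut whenever the point is interior to the current projection. The resulting bodies decrease to a convex sublattice whose two-dimensional coordinate projections all have empty interior. Such a set is a point or a segment with a direction $u\ge0$.

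Along a subsequence, the uniform laws on these bodies converge weakly. The limit is log-concave, so it is a point mass or has a log-concave density on the segment [1]. Since $e^{-\sum V_j}$ is positive and continuous on $\Omega$, the conditional laws of $\mu$ converge to this limit reweighted by $e^{-\sum V_j}$. Call the resulting law $\nu$.

The sets $A\cap\Omega$ and $S$ are closed, so $\nu(A)>\frac12$ and $\nu(S)>\Phi(-z)$. They are disjoint, so $\nu$ is not a point mass. Let $m$ be the least point of $A$ on the segment. Write $y=m+tu$ and

$$w(t)=\operatorname{sign}(t)\sqrt{2D(m+tu,m)} .$$

The density of $t$ is $e^{-w(t)^2/2}$ times a log-concave function. Points of $S$ on the segment have $w<-z$, so

$$\nu[w\le0]<\tfrac12,\qquad \nu[w\le-z]>\Phi(-z).\tag{7}$$

*Step 2: $w'$ is log-convex.* We use the identities

$$(1+x)\log(1+x)-x=x^2\int_0^1\frac{1-s}{1+sx}\,ds,\qquad x-\log(1+x)=x^2\int_0^1\frac{s}{1+sx}\,ds .$$

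They show that $w=t\sqrt M$, where $M(t)=\int U\,\rho(d\beta)$, $U=(1+\beta t)^{-1}>0$, and $\rho$ is a finite positive measure of compact support. Since $tU'=U^2-U$, we have $w'=G/(2\sqrt M)$, with $G=\int(U+U^2)\,d\rho$.

Put $a_i=M^{-1}\int U^{i+1}d\rho$. Differentiation gives

$$\frac{tM'}M=a_1-1,\qquad \frac{t^2M''}M=2(a_2-2a_1+1),\qquad \frac GM=1+a_1,$$

$$\frac{tG'}M=2a_2-a_1-1,\qquad \frac{t^2G''}M=6a_3-10a_2+2a_1+2 .$$

By the Cauchy–Schwarz inequality, $a_3\ge a_2^2/a_1$. With $x=a_2/(1+a_1)$, it follows that

$$t^2(\log w')''\ge\Big(2+\frac6{a_1}\Big)x^2-(7+a_1)x+\frac{(1+a_1)^2}2 .$$

This quadratic in $x$ has discriminant $-3(a_1-1)^2(a_1+4)/a_1\le0$. Hence $(\log w')''\ge0$, including at $t=0$ by continuity.

*Step 3: the contradiction.* By Step 2, the ratio of the density of $w$ to the standard normal density is log-concave as a function of $t$. The set where this ratio exceeds 1 is therefore an interval.

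It follows that $\Delta(x)=\nu[w\le x]-\Phi(x)$ is successively nonincreasing, nondecreasing, and nonincreasing, with limit zero at both ends. Thus $\Delta(-z)>0$ implies $\Delta(0)\ge0$, contrary to (7). ∎

### Reduction to a Single Subsystem

For each subsystem we shall construct a variable $Y_j$ of the type in Lemma 3, coupled with the data of that subsystem. We shall also construct a continuous nondecreasing function $e_j$ from the range of $Y_j$ to $[0,1]$. They will have two properties.

**(A)** The variable $e_j(Y_j)$ supports $q_j$.

**(B)** Condition on the data and on $Y_j=y$. For any $m\ge y$, put $\delta=\sqrt{2D_j(y,m)}$. Then some admissible $\psi$ satisfies $Q_j^*\succeq\psi^\sharp(Z-\delta)$ and $E\psi(Z)\ge e_j(m)$.

PROOF OF THEOREM 1, GIVEN (A) AND (B): Take the couplings independent, and write $e(y)=(e_j(y_j))_j$. By (A) and (6), $\mu[F\circ e\ge F(q)]\ge\frac12$. For $\varepsilon>0$ put

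$$A=\{y:F(e(y))\ge F(q)-\varepsilon\}.$$

Either $F\circ e\ge F(q)$ everywhere, or the open set $\{F(q)-\varepsilon<F\circ e<F(q)\}$ is nonempty by connectedness. In either case $\mu(A)>\frac12$.

Choose $z\ge0$ with $\Phi(-z)=\alpha$. By Lemma 3, with probability at least $1-\alpha$ there is an $m\in A$ with $m\ge Y$ and $2D(Y,m)\le z^2$. Fix such data and such an $m$. Property (B) supplies functions $\psi_j$ and a vector $\delta$ with $|\delta|\le z$. By Lemma 2, the set

$$S=\{x:F(\psi^\sharp(x))\ge F(q)-\varepsilon\}$$

has standard normal probability at least $\frac12$. The Neyman–Pearson lemma then gives $P[Z-\delta\in S]\ge\Phi(-|\delta|)\ge\alpha$.

We conclude that, with probability at least $1-\alpha$,

$$P^*[F(Q^*)\ge F(q)-\varepsilon]\ge\alpha .$$

As $\varepsilon\downarrow0$, these events decrease to $\{\pi\ge\alpha\}$. By (3), this proves the theorem. ∎

### Bounds for Beta and Gamma Variables

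For $y,x>0$ and $N=y+x$, let

$$K(m)=y\log\frac y{Nm}+x\log\frac x{N(1-m)},\qquad \rho(m)=\operatorname{sign}(m-y/N)\sqrt{2K(m)} .$$

Let $\chi=\chi_{y,x}:\mathbb R\to(0,1)$ be the inverse of $\rho$. Part (b) below is the inequality of Zubkov and Serov [22], for real parameters.

**LEMMA 4.**

*(a) Both $\chi$ and $1-\chi$ are log-concave, and $\chi'^2\le2\chi(1-\chi)/N$.*

*(b) $\mathrm{Beta}(y+1,x)\succeq\chi(Z)\succeq\mathrm{Beta}(y,x+1)$.*

*(c) $\chi_{y,x}^\sharp\le\chi_{y+1,x}$.*

*(d) $E\chi(\delta+Z)\ge(1-1/N)\chi(\delta)$ for every $\delta$.*

PROOF: (a) Put $\hat m=y/N$ and $m_s=(1-s)m+s\hat m$. Taylor's formula and direct differentiation give

$$K=N(m-\hat m)^2\int_0^1\frac{(1-s)\,ds}{m_s(1-m_s)},\qquad K'=\frac{N(m-\hat m)}{m(1-m)} .$$

In particular, $\rho$ is smooth in $(y,m)$. At $m=\chi(z)$,

$$\chi'^2=\frac{2K}{K'^2}=\frac2N\,m^2(1-m)^2\int_0^1\frac{(1-s)\,ds}{m_s(1-m_s)} .$$

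Both $1/m_s$ and $(1-m)/(1-m_s)$ are nonincreasing in $m$, so $\chi'/\chi$ decreases. By symmetry, $\chi'/(1-\chi)$ increases. The bound on $\chi'^2$ follows from $m_s(1-m_s)\ge(1-s)m(1-m)$.

(b) Apply $\rho$ to the two beta variables. The ratios of the resulting densities to the normal density are proportional to $\chi'/(1-\chi)$ and $\chi'/\chi$, respectively. By (a), the first increases and the second decreases.

(c) With $x$ fixed, $\partial_yK=-\log(m/\hat m)$. Hence $\partial_y\rho<0$. Moreover,

$$mK'\log\frac m{\hat m}-K=\frac{x}{1-m}\Big[m\log\frac m{\hat m}+(1-m)\log\frac{1-m}{1-\hat m}\Big]\ge0 .$$

This says that $(-\partial_y\rho)(m\,\partial_m\rho)\ge\frac12$. Fix $s\geq0$ and follow the path $(y+\tau,\ me^{-\tau s^2/2})$ for $0\le\tau\le1$. By the inequality of the arithmetic and geometric means,

$$\frac{d\rho}{d\tau}=\partial_y\rho-\frac{s^2}2\,m\,\partial_m\rho\le-s .$$

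Starting at $m=\chi_{y,x}(z+s)$, we obtain $\chi_{y,x}(z+s)e^{-s^2/2}\le\chi_{y+1,x}(z)$.

(d) By (a), $\chi''\ge-\chi'^2/(1-\chi)\ge-2\chi/N$. Thus $u(t)=E\chi(\delta+\sqrt tZ)$ satisfies $u'\ge-u/N$, and $u(1)\ge e^{-1/N}u(0)$. ∎

Let $\eta_y(z)=\lim_{x\to\infty}x\chi_{y,x}(z)$. This is the increasing solution of

$$\eta-y-y\log(\eta/y)=z^2/2,$$

and it has $\eta_y(0)=y$ and $\eta_y'(0)=\sqrt y$. It is also the limit of $-x\log(1-\chi_{y,x})$. By Lemma 4 it is both log-concave and convex, and

$$\Gamma_{y+1}\succeq\eta_y(Z)\succeq\Gamma_y,\qquad \eta_y^\sharp\le\eta_{y+1}.\tag{8}$$

### Subsystems with Attribute Tests

We omit the subscript $j$. If $q=0$, replacing $Q^*$ by zero can only decrease $\pi$, and the subsystem may be removed. We therefore assume $0<q<1$. Put $N=n+1$, and let $Y$ have density proportional to $e^{-V}$ on $(0,N)$, where

$$V(y)=y\log\frac y{Nq}+(N-y)\log\frac{N-y}{NR}.$$

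Define

$$M=n+b-1,\qquad e(m)=\Big(1-\frac1M\Big)\frac{m+b-4}M .$$

*The coupling.* Let $J=(\lceil Y\rceil-2)_+$, which is at most $n-1$. For $0\le i\le n-2$, convexity of $V$ gives

$$\frac{P[J=i+1]}{P[J=i]}\le e^{-V'(i+1)}=\frac{(n-i)q}{(i+1)R}=\frac{P[f=i+1]}{P[f=i]} .$$

Hence $f\succeq J$, and we may couple the variables so that $Y\le f+2$.

*Verification of (B).* Given $Y=y$, put $y_1=y+b-4$ and $x_1=N-y+2$, so that $y_1+x_1=M$. Write $\chi=\chi_{y_1,x_1}$. The coupling and Lemma 4(b,c) give

$$Q^*\sim\mathrm{Beta}(f+b,\ n-f+1)\succeq\mathrm{Beta}(y_1+2,\ x_1)\succeq\chi^\sharp(Z).$$

For $m\ge y$, the log-sum inequality gives

$$y_1\log\frac{y_1}{m+b-4}+x_1\log\frac{x_1}{N-m+2}\le y\log\frac ym+(N-y)\log\frac{N-y}{N-m}=\frac{\delta^2}2 .$$

Thus $\chi(\delta)\ge(m+b-4)/M$. By Lemma 4(a,d), the function $\psi(z)=\chi(z+\delta)$ satisfies (B).

*Verification of (A).* Let $T$ be the increasing function for which $T(Z)$ is distributed as $Y$. We need two lower bounds on $T$.

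For the first, compare $N-Y$ with $q\Gamma_\nu$, where $\nu=NR/q+1$. At the point $s=N-y$, the logarithmic derivative of the density of $N-Y$ is

$$\log\frac y{Nq}+\log\frac{NR}s\le\frac{NR-s}{Nq}+\Big(\frac{NR}s-1\Big)\le\frac1q\Big(\frac{NR}s-1\Big).$$

The last step uses $NR-s\le NR(NR/s-1)$. The right side is the logarithmic derivative of the density of $q\Gamma_\nu$, so $q\Gamma_\nu\succeq N-Y$. Let $G$ be increasing with $G(Z)\sim\Gamma_\nu$. Then

$$T(z)\ge\psi_0(z):=N-qG(-z),\qquad E\psi_0(Z)=nq .\tag{9}$$

We use two known facts about $G$.

- It is convex. A gamma variable is an increasing convex transform of any gamma variable of larger shape [20], and the normal law is the limiting case.
- It satisfies $G'\le\sqrt{2G}$. The density of $\sqrt{2\Gamma_\nu}$ is the standard normal density times a log-concave function, and the increasing map from the normal law to such a law is 1-Lipschitz [3].

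Consequently $\psi_0$ is concave, and $\psi_0'\le\sqrt{2Nq}$ wherever $\psi_0\ge0$. Since $T\ge(\psi_0)_+$, it follows that

$$\psi_0(z+s)\le T(z)+s\sqrt{2Nq}\qquad(s\ge0).\tag{10}$$

By Jensen's inequality, the median $m_0=T(0)$ satisfies $m_0\ge\psi_0(0)\ge nq\ge Nq-1$.

For the second bound, let $z<0$. Apply Lemma 3 with $k=1$ and $A=[m,N)$, and let $m\uparrow m_0$. This gives $2D(T(z),m_0)\le z^2$. Also,

$$D(y,m)\ge y\log(y/m)-y+m\ge(\sqrt m-\sqrt y)^2 .$$

Hence $\sqrt{2m_0}\le\sqrt{2T(z)}+z_-$, an inequality that is trivial for $z\ge0$. By concavity of the square root,

$$\sqrt{2Nq}\le\sqrt{2(m_0+1)}\le\sqrt{2(T(z)+1)}+z_-\qquad\text{for all }z.\tag{11}$$

Now define

$$\psi(z)=\big[\psi_0(z)+0.43-\tfrac34z_-^2\big]_+ .$$

This is the positive part of a nondecreasing concave function, and $\psi\le N+2$. Thus $\psi/(N+2)$ is admissible. By (9),

$$E\psi(Z)\ge nq+0.43-\tfrac38\ge nq+\tfrac1{20}.\tag{12}$$

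Fix $z$ and $s\ge0$, and write $y=T(z)$ and $u=s^2/2$. We have $s\sqrt{2(y+1)}\le1+(y+1)u$. Since $z_-\le s+(z+s)_-$, we also have

$$sz_--\tfrac34(z+s)_-^2\le\tfrac43s^2=\tfrac83u .$$

Combining these inequalities with (10) and (11) gives

$$\psi(z+s)\le y(1+u)+1.43+\tfrac{11}3u\le(y+2)e^u .$$

The last step holds because the minimum of $2e^u-\frac{11}3u$ is $\frac{11}3(1-\log\frac{11}6)>1.44$. Therefore $\psi^\sharp\le T+2$.

Finally, $e(Y)=\omega((Y+2)/(N+2))$, where

$$\omega(x)=\Big(1-\frac1M\Big)\frac{(N+2)x+b-6}M$$

maps $[0,1]$ into itself. The hypothesis $bR\ge6$ gives $nq+b-6\ge(M+1)q$. It also gives $M-1\ge b-1\ge5/R\ge20q$. By (12),

$$\omega\Big(\frac{E\psi(Z)}{N+2}\Big)\ge\frac{M-1}{M^2}\Big[(M+1)q+\frac1{20}\Big]\ge q .$$

This proves (A).

### Subsystems with Life Tests

Put $\theta=\lambda t_m$, $c=1+1/r$, and $g(x)=1-e^{-x}$, so that $q=g(\theta)$. The function $\log g(e^u)$ is increasing and concave in $u$. Also, $tg(x)\le g(tx)$ for $0\le t\le1$.

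If $X\ge0$, $EX\ge1$, and $EX^2\le c$, then for $a>0$,

$$Eg(aX)=\int_0^aE[Xe^{-sX}]\,ds\ge\int_0^ae^{-sc}\,ds=\frac{g(ac)}c .\tag{13}$$

Here Jensen's inequality is applied to the law of $X$ weighted by $X/EX$.

Let $-Y$ be the sum of $\lambda W$ and an independent standard exponential variable. Then $|Y|\sim\Gamma_{r+1}$ and $|Y|\ge\lambda W$. The variable $Y$ is of the second type in Lemma 3, with

$$D(y,m)=r\,[\,y/m-1-\log(y/m)\,].$$

Define

$$e(m)=\frac1c\,g\Big(\frac{c^2\theta(r+1)}{|m|}\Big),\qquad m<0 .$$

*Verification of (B).* For $y\le m<0$ we have $\eta_r(\delta)=ry/m$. Take the admissible function

$$\psi(z)=g\big(c^2\theta\,\eta_r(z+\delta)/|y|\big).$$

By (2) and (8),

$$Q^*\succeq g\big(c^2\theta\,\eta_{r+1}(Z)/|y|\big)\ge\psi^\sharp(Z-\delta).$$

Convexity gives $\eta_r(\delta+z)\ge\eta_r(\delta)(1+\sigma z)_+$, where $\sigma=\eta_r'(\delta)/\eta_r(\delta)$. Since $\delta\ge0$, log-concavity gives $\sigma^2\le1/r$. Now (13), with $X=(1+\sigma Z)_+$, yields

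$$E\psi(Z)\ge g(c^3\theta r/|m|)/c=e(m).$$

*Verification of (A).* Put $\sigma^2=1/(r+1)$. Log-concavity gives $\eta_{r+1}(z)\le(r+1)e^{\sigma z}$. By (8) and the symmetry of $Z$,

$$e(Y)\succeq\frac1c\,g(c^2\theta e^{\sigma Z})\ge\psi^\sharp(Z),\qquad\text{where }\ \psi(z)=\frac1c\,g\big(c^2\theta e^{\sigma z-\sigma^2/2}\big).$$

This $\psi$ is admissible. Since $e^{\sigma^2}\le c$, inequality (13) gives $E\psi(Z)\ge g(c^3\theta)/c^2$.

It remains to show that $g(c^3\theta)/c^2\ge g(\theta)$ for $1\le c\le2$. The logarithm of the left side is concave in $\log c$, so it suffices to check the endpoints. There is equality at $c=1$. At $c=2$ the inequality reads $1+R+\dots+R^7\ge4$, which holds for $R\ge0.8$.

This proves (A) and completes the proof of Theorem 1.

### Use of the Bounds

A finite simulation is enough. Theorem 1 states that $\pi\succeq\min(U,\frac12)$, with $U$ uniform on $(0,1)$. Suppose that $B$ system reliabilities are simulated and the $\ell$th smallest is reported. It exceeds $h(R)$ exactly when a binomial $(B,\pi)$ count is less than $\ell$. Under the hypotheses of the theorem, this has probability at most

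$$\frac{\ell}{B+1}+P[\mathrm{Bin}(B,\tfrac12)<\ell].$$

For $B=999$ and $\ell=50$, the first term is 0.05 and the second is below $10^{-170}$.

The guarantee costs nothing to first order in large samples. Fix the system, the $b_j$, and a point $R\in(0,1)^k$ with $\nabla h(R)\ne0$. Let the sample sizes grow in fixed proportions. The corrections in (1) and (2) are of order $1/n_j$ and $1/r_j$, so the delta method gives

$$L_\alpha=h(\hat R)+\Phi^{-1}(\alpha)\,s+o_P(s).$$

Here $\hat R$ is the maximum likelihood estimate and $s$ is the asymptotic standard error of $h(\hat R)$. The coverage therefore tends to $1-\alpha$.

With many subsystems and small samples the bound can be quite conservative, and no finite-sample optimality is claimed. The theorem does not cover the use of one test and one draw for several copies of a subsystem, since $h$ is then not affine in that argument. The least constant that can replace 6 in Theorem 1 lies between 1 and 6; its value is not determined here.
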